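\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rad}{\operatorname{rad}}

\title{Sharp Data Complexity Estimates\\ for Uniform Operator Learning}
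\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a $k$-times Fr\'echet differentiable functional, uniformly over a compact set of inputs, takes exponentially many measurements. Kovachki, Lanthaler and Mhaskar quantified this by the lower bound $(\log n)^{-(\alpha+1)k}$ on the sampling and continuous $n$-widths, for input sets containing $\alpha$-hypercubes. We improve the bound to $(\log n)^{-\alpha k}$ and show that this is best possible. We then determine the exact order of the continuous widths when the inputs range over the unit ball of $W^{s,q}$ in $L^p$, on a $d$-dimensional domain, for every compact embedding. If $k=1$ or $p\ge2$, the order is $(\log n)^{-ks/d}$. If $k\ge2$ and $p<2$, it is $(\log n)^{-k\beta}$ with $\beta=\min\{s/d+1/p-1/2,\ sp'/(2d)\}$, times $(\log\log n)^{k/2}$ when the two expressions coincide. The sampling widths have order $(\log n)^{-ks/d}$ for all $p$ and all $q>1$. Thus, for $k\ge2$, $p<2$ and $q>1$, point samples have a strictly worse exponent than general continuous measurements.
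\end{abstract}

\section{Introduction}

Operator learning seeks to reconstruct a nonlinear map on a function space, such as the solution map of a partial differential equation, from finitely many observations. Each observation may cost a full simulation, so the number of observations needed for a given accuracy is a basic measure of difficulty. For holomorphic maps, algebraic convergence rates are available \cite{ADM}. For maps with finitely many derivatives, the error decays only logarithmically. This paper determines the logarithmic rate when the error is measured uniformly over the inputs.

Logarithmic lower bounds for continuous widths of classes of functionals go back to Mhaskar and Hahm \cite{MH}. Lanthaler \cite{Lan} obtained entropy bounds for Lipschitz operators, and Lanthaler and Stuart \cite{LS} used embedded hypercubes to bound the size of neural operators from below. Logarithmic upper bounds for network approximation of Fr\'echet differentiable functionals appear in \cite{SLFZ}.

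The closest earlier work is that of Kovachki, Lanthaler and Mhaskar \cite{KLM}. Let $\U$ be the unit ball of $C^k$ functionals on an input set $\cK$ that contains $\alpha$-hypercubes. Their Theorem 2.10 states that the sampling widths $s_n$ and the continuous widths $d_n$ satisfy
\begin{equation}\label{eq:old}
s_n(\U)_{C(\cK)}\ge d_n(\U)_{C(\cK)}\gtrsim(\log n)^{-(\alpha+1)k}.
\end{equation}
Combined with their Proposition 2.8, this gives the exponent $k(s/d+2)$ for the ball of $W^{s,p}$ in $L^p$, and $k(s/d+1)$ for the ball of $C^s$ in $C$. No upper bounds for these classes are given there.

Later work has concentrated on errors averaged over an input measure. Adcock, Griebel and Maier \cite{AGM} treat Lipschitz operators under Gaussian measures. Adcock, Maier and Parhi \cite{AMP} bound the minimax risk for noisy data, and Liu \cite{Liu} finds sharp mean square rates for Lipschitz operators under product measures. All three papers take inputs in a Hilbert space. Classes defined by neural operator approximation are studied in \cite{GLT}; see \cite{BFN} for a survey. To our knowledge, the correct exponent in \eqref{eq:old} has not been identified, nor has the order of the widths on Sobolev balls for $k\ge2$. We prove the following.

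\paragraph{Lower bounds.} Under the hypotheses of \eqref{eq:old}, we replace $(\alpha+1)k$ by $\alpha k$ (Theorem \ref{thm:cube}). For the ball of $W^{s,q}$ in $L^p$, we prove lower bounds whose exponents depend only on $s/d$, $p$ and $k$ (Theorem \ref{thm:main}). When $k\ge2$ and $p<2$, the bound for $d_n$ has three regimes, separated by the threshold $s/d=1-1/p$.

\paragraph{Upper bounds.} We show that these lower bounds are sharp up to constant factors. Local Taylor expansion suffices for the sampling widths. It does not suffice for $d_n$ when $k\ge2$ and $p<2$. The space $L^p$ then has no $C^2$ bump function \cite{BF}, and smooth functionals on it turn out to be easier to approximate than the metric entropy of the input set suggests. We capture this effect with an extrapolation formula built from Poisson random walks, valid in every Banach space.

\medskip
For $k=1$ the rate $(\log n)^{-s/d}$ is in line with \cite{MH,Lan}; the main contribution concerns $k\ge2$.

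\subsection{Outline}
Section \ref{sec:lower} fixes the setting, states both theorems and derives the lower bounds. Section \ref{sec:upper} derives the upper bounds, and Section \ref{sec:conclusion} concludes. Supporting lemmas are proved in Appendices \ref{app:lower} and \ref{app:upper}.

\section{Lower data complexity bounds}\label{sec:lower}

We first recall the setting of \cite{KLM}. We then treat general input sets, and finally Sobolev balls.

\subsection{Widths of classes of differentiable functionals}

Let $\cX$ be a real Banach space, and write $\cU(E)$ for the closed unit ball of a normed space $E$. For a $k$-times continuously Fr\'echet differentiable $\cG:\cX\to\R$, put
\[
|\cG|_i=\sup_{u\in\cX}\|\dd^i\cG(u)\|,\qquad \|\cG\|_{C^k(\cX)}=\max_{0\le i\le k}|\cG|_i,
\]
where $\|\dd^i\cG(u)\|$ is the norm of an $i$-linear form. Let $\cK\subset\cX$ be relatively compact, and let $C(\cK)$ be the space of bounded continuous functions with the supremum norm. For $k\ge 1$, the class of interest is
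\[
\U=\{\cG|_\cK:\ \|\cG\|_{C^k(\cX)}\le1\}.
\]
Its \emph{continuous $n$-width} \cite{DHM} is
\[
d_n(\U)=\inf_{\mathcal E,\mathcal D}\ \sup_{\cG\in\U}\|\cG-\mathcal D(\mathcal E(\cG))\|_{C(\cK)},
\]
where $\mathcal E:\U\to\R^n$ is continuous for the supremum norm and $\mathcal D:\R^n\to C(\cK)$ is arbitrary. The \emph{sampling $n$-width} $s_n(\U)$ allows only the encoders $\mathcal E(\cG)=(\cG(z_1),\dots,\cG(z_n))$ with $z_i\in\cK$. The \emph{Kolmogorov width} $d_n^{\mathrm{Kol}}(\U)$ is the infimum of $\sup_{\cG\in\U}\operatorname{dist}(\cG,F)$ over subspaces $F\subset C(\cK)$ of dimension at most $n$. We have
\begin{equation}\label{eq:compare}
d_n(\U)\le s_n(\U),\qquad d_n(\U)\le d_n^{\mathrm{Kol}}(\U).
\end{equation}
The second inequality holds because a partition of unity on $\U$ gives a continuous choice of almost best approximants in $F$.

All three widths are nonincreasing and at most $1$, so it suffices to estimate them for large $n$. The constants $c$, $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $k$ and on the parameters describing $\cK$ and $\cX$, but not on $n$ or on the auxiliary integer $N\asymp\log n$.

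\subsection{Bounds for sets containing hypercubes}

As in \cite{KLM,LS}, $\cK$ \emph{contains $\alpha$-hypercubes} if there are $c_0,M>0$ with the following property. For each $N$ there are $\phi_1,\dots,\phi_N\in\cU(\cX)$ and $\phi_1^*,\dots,\phi_N^*\in\cX^*$ such that $\phi_i^*(\phi_j)=\delta_{ij}$, $\|\phi_j^*\|\le M$, and $c_0N^{-\alpha}\sum_jy_j\phi_j\in\cK$ for all $y\in[0,1]^N$.

\begin{theorem}\label{thm:cube}
Let $k\ge1$ and $\alpha>0$. If $\cK$ contains $\alpha$-hypercubes, then
\[
s_n(\U)\ge d_n(\U)\gtrsim(\log n)^{-\alpha k},\qquad n\ge2.
\]
For every $\alpha>0$ there is such a compact set $\cK$ for which $s_n(\U)\lesssim(\log n)^{-\alpha k}$.
\end{theorem}

The proof of \eqref{eq:old} loses a power of the dimension in passing from partial derivatives to Fr\'echet derivatives. We avoid this loss by using radial bumps in a Euclidean image of $\cX$. The following lemma is proved in Appendix \ref{app:bump}.

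\begin{lemma}\label{lem:bump}
Let $E$ be a finite-dimensional normed space, Euclidean if $k\ge2$, and let $T:\cX\to E$ be linear with $\|T\|\le1$. If $T(\cK)$ contains $n+1$ points at mutual distance at least $\epsilon\in(0,1]$, then $d_n(\U)\ge c\,\epsilon^k$, where $c>0$ depends only on $k$.
\end{lemma}

We also use the Gilbert--Varshamov bound: there are at least $e^{N/8}$ binary words of length $N$, any two of which differ in at least $N/4$ positions.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:cube}]
Take $N=\lceil8\log(n+1)\rceil$ and $Tu=(M\sqrt N)^{-1}(\phi_j^*(u))_{j\le N}\in\ell_2^N$. Then $\|T\|\le1$. The Gilbert--Varshamov bound gives $n+1$ vertices of the hypercube whose images are at mutual distance at least $c_0N^{-\alpha}/(2M)$. Now apply Lemma \ref{lem:bump}.
\end{proof}

\subsection{Bounds for Sobolev balls}

\paragraph{Setting.} Let $D\subset\R^d$ be a compact Lipschitz domain, let $s\ge1$ be an integer, and let $p,q\in[1,\infty]$. We take
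\[
\cX=L^p(D),\qquad \cK=\cU(W^{s,q}(D)),\qquad r:=\frac sd>\frac1q-\frac1p,
\]
reading $L^\infty$ as $C(D)$ and $W^{s,\infty}$ as $C^s(D)$. The inequality is the condition for the embedding to be compact. We write $1/p'=1-1/p$.

\begin{theorem}\label{thm:main}
In this setting, the following hold for $n\ge3$.
\begin{enumerate}
\item[(a)] If $k=1$ or $p\ge2$, then $s_n(\U)\asymp d_n(\U)\asymp(\log n)^{-kr}$.
\item[(b)] If $k\ge2$ and $1\le p<2$, then
\[
d_n(\U)\asymp d_n^{\mathrm{Kol}}(\U)\asymp
\begin{cases}
(\log n)^{-k(r+1/p-1/2)},& r>1/p',\\[2pt]
(\log\log n/\log n)^{k/2},& r=1/p',\\[2pt]
(\log n)^{-krp'/2},& r<1/p'.
\end{cases}
\]
\item[(c)] In all cases $s_n(\U)\lesssim(\log n)^{-kr}$. If $q>1$, then $s_n(\U)\asymp(\log n)^{-kr}$.
\end{enumerate}
\end{theorem}

For example, let $s=1$, $p=q=3/2$ and $k=2$. In dimensions $d=2,3,4$, the continuous widths have orders $(\log n)^{-4/3}$, $\log\log n/\log n$ and $(\log n)^{-3/4}$. The sampling widths have orders $(\log n)^{-1}$, $(\log n)^{-2/3}$ and $(\log n)^{-1/2}$. The exponents furnished by \eqref{eq:old} are $5$, $14/3$ and $9/2$.

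\begin{remark}
It is suggested in \cite[Remark 2.9]{KLM} that the ball of $W^{s,p}$ in $L^p$ might contain $\alpha$-hypercubes with $\alpha=s/d$. Theorems \ref{thm:cube} and \ref{thm:main}(b) show that it does not when $p<2$.
\end{remark}

The rate in (b) is of order $\epsilon_N^k$ for $N\asymp\log n$, where
\begin{equation}\label{eq:eps}
\epsilon_N=
\begin{cases}
N^{1/p'-r-1/2},& r>1/p',\\
(\log N/N)^{1/2},& r=1/p',\\
N^{-rp'/2},& r<1/p'.
\end{cases}
\end{equation}

\paragraph{Wavelet coordinates.} Fix compactly supported orthogonal tensor-product wavelets of class $C^{s+1}$ on $\R^d$, with the scaling functions included in level $0$. Put $M_\ell=2^{\ell d}$ and normalize the functions of level $\ell\ge0$ by $\|\psi_{\ell j}\|_{L^2}^2=M_\ell^{-1}$. Let $I_\ell$ index those whose support meets $D$, and $I_\ell^\circ$ those supported in the interior of $D$. Then $|I_\ell|\asymp M_\ell$, and $|I_\ell^\circ|\asymp M_\ell$ for large $\ell$. On $\R^{I_\ell}$ we use the averaged norms
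\[
\|y\|_{(b)}=\Big(|I_\ell|^{-1}\sum_j|y_j|^b\Big)^{1/b},
\]
which increase with $b\in[1,\infty]$. The usual sequence norms are written $|y|_b$.

Extend $u\in\cK$ to $\R^d$ by Stein's extension operator \cite{Stein}, and put $u_{\ell j}=M_\ell\int u\psi_{\ell j}$ and $u_\ell=(u_{\ell j})_{j\in I_\ell}$. Let $u_\ell^\circ$ be $u_\ell$ with the entries outside $I_\ell^\circ$ set to zero. This vector does not involve the extension and is defined for all $u\in\cX$. We use three standard facts \cite{Meyer}.
\begin{enumerate}
\item[(W1)] $\|\sum_jy_j\psi_{\ell j}\|_\cX\lesssim\|y\|_{(p)}$, and $\|\partial^\nu\sum_jy_j\psi_{\ell j}\|_{L^\infty(\R^d)}\lesssim2^{\ell|\nu|}|y|_\infty$ for $|\nu|\le s+1$.
\item[(W2)] For $u\in\cK$, $\|u_\ell\|_{(q)}\lesssim M_\ell^{-r}$. If $1<q\le2$, then also $\sum_\ell M_\ell^{2r}\|u_\ell\|_{(q)}^2\lesssim1$.
\item[(W3)] For $u\in\cU(\cX)$, $\|u_\ell^\circ\|_{(p)}\lesssim1$. If $1<p\le2$, then also $\sum_\ell\|u_\ell^\circ\|_{(p)}^2\lesssim1$.
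\end{enumerate}
The two square sums express the embeddings $W^{s,q}\subset B^s_{q,2}$ and $L^p\subset B^0_{p,2}$.

When $r\le1/p'$, the hardest inputs involve many more than $\log n$ wavelets. We bring them down to dimension $\log n$ by a random projection. The result is the next lemma, proved in Appendix \ref{app:projection}.

\begin{lemma}\label{lem:projection}
Let $1<p<2$ and $r\le1/p'$. For all large $N$ there is a linear map $T:\cX\to\ell_2^N$ with $\|T\|\le1$ and $T(\cK)\supset c\,\epsilon_N\,\cU(\ell_2^N)$.
\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Let $\ell$ be the first level with $m:=|I_\ell^\circ|\ge H_0\log(n+1)$, where the constant $H_0\ge8$ is fixed in Step 3. Then $m\asymp M_\ell\asymp\log n$. By (W1), with $\delta=cM_\ell^{-r}$,
\[
u^\sigma=\delta\sum_{j\in I_\ell^\circ}\sigma_j\psi_{\ell j}\in\cK\qquad\text{for all }\sigma\in\{\pm1\}^{I_\ell^\circ}.
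\]

\textbf{Step 1: a single level.} By (W3), the map $Tu=cM_\ell^{-(1/p-1/2)_+}u_\ell^\circ$ has norm at most $1$ into the Euclidean space $(\R^{I_\ell},\|\cdot\|_{(2)})$. The Gilbert--Varshamov bound gives $n+1$ points $Tu^\sigma$ at mutual distance $\gtrsim M_\ell^{-r-(1/p-1/2)_+}$. Lemma \ref{lem:bump} yields the lower bound in (a) for $p\ge2$, and in (b) for $r>1/p'$. For $k=1$ we use $Tu=cu_\ell^\circ$ with the norm $\|\cdot\|_{(1)}$ instead. The separation is then $\gtrsim M_\ell^{-r}$, which gives the rest of the lower bound in (a).

\textbf{Step 2: small and critical smoothness.} In the remaining cases of (b), apply Lemma \ref{lem:projection} with $N=\lceil\log_2(n+1)\rceil$. By comparison of volumes, a ball of radius $\rho$ in $\ell_2^N$ contains $2^N$ points at mutual distance at least $\rho/2$. Lemma \ref{lem:bump} gives $d_n(\U)\gtrsim\epsilon_N^k$.

\textbf{Step 3: point samples.} Let $q>1$ and $z_1,\dots,z_n\in\cK$. We construct a functional that vanishes on the convex hull of these points, a device used for integration problems in \cite{HNUW}. Put
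\[
A_\sigma(u)=\frac1m\sum_{j\in I_\ell^\circ}\sigma_ju_{\ell j}.
\]
Then $\|A_\sigma\|_{\cX^*}\lesssim1$ and $A_\sigma(u^\sigma)=\delta$. Fix $z\in\cK$, and let $y_j=z_{\ell j}/\delta$ for $j\in I_\ell^\circ$ and $b=\min\{q,2\}$. By (W2), $m^{-1}\sum_j|y_j|^b\le C$. Hence, for a constant $H$ independent of $z$ and $H_0$,
\[
\frac1m\sum_{|y_j|>H}|y_j|\le CH^{1-b}\le\frac14.
\]
For uniformly random signs, Hoeffding's inequality applied to the other terms gives
\[
\mathbb P\big(A_\sigma(z)>\delta/2\big)\le\exp\big(-m/(32H^2)\big).
\]
Take $H_0\ge32H^2$. A union bound gives $\sigma$ with $A_\sigma(z_i)\le\delta/2$ for every $i$. Choose $\chi\in C_c^\infty((1/2,2))$ with $\chi(1)=1$, and set $\cG=c\,\delta^k\chi(A_\sigma/\delta)$. For small $c$, both $\cG$ and $-\cG$ lie in $\U$, and both vanish at every $z_i$. Any decoder therefore has error at least $\cG(u^\sigma)=c\,\delta^k$ on one of them. This is the lower bound in (c).
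\end{proof}

\section{Upper data complexity bounds}\label{sec:upper}

We prove one general estimate for sampling widths and one for Kolmogorov widths, and apply each to Sobolev balls. Both applications start from a crude truncation. By (W1) and (W2), level $\ell$ of $u\in\cK$ has norm $\lesssim M_\ell^{-r+(1/q-1/p)_+}$ in $\cX$, and this exponent is negative. Hence, for each fixed $A>0$ and all large $N$, there is a level $L_*$ with $M_{L_*}\le N^C$ such that
\begin{equation}\label{eq:tail}
\Big\|u-\sum_{\ell\le L_*}\sum_{j\in I_\ell}u_{\ell j}\psi_{\ell j}\Big\|_\cX\le N^{-A},\qquad u\in\cK.
\end{equation}
We fix $A=k(r+1)$, so that $N^{-A}\le\epsilon_N^k$ in case (b). Let $V_N\subset\cX$ be the span of the wavelets in \eqref{eq:tail}. Its dimension is at most $N^C$.

\subsection{Bounds for sampling widths}

\begin{proposition}\label{prop:sampling}
Let $\cK$ be convex and symmetric, and let $0<\epsilon\le1$. Suppose $\cK$ is covered by $n_0$ balls of radius $\epsilon$ with centers in $\cK$. Suppose also that $V\subset\operatorname{span}\cK$ is a subspace of dimension $m\ge1$ with $\operatorname{dist}(u,V)\le\epsilon^k$ for all $u\in\cK$. Then $s_n(\U)\le C(k)\epsilon^k$ for $n\ge n_0km^k$.
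\end{proposition}

\begin{proof}
Multiplying the centers by a factor slightly below $1$, we obtain a $2\epsilon$-net $Z\subset(1-\eta)\cK$ of $\cK$, with $\eta>0$. Choose a set $Y\subset V$ of at most $km^k$ points whose values determine polynomials of degree less than $k$ on $V$. We sample at $z+ty$ for $z\in Z$ and $y\in Y$. These points lie in $\cK$ for small $t>0$.

Suppose that $\|\cG\|_{C^k(\cX)}\le1$ and that $\cG$ vanishes at these points. Let $P$ be the Taylor polynomial of degree $k-1$ of $v\mapsto\cG(z+v)$ on $V$. Then $|P(ty)|\le t^k\|y\|^k$ for $y\in Y$. So the coefficients of $P(t\,\cdot)$ are $O(t^k)$ and those of $P$ are $O(t)$, uniformly in $\cG$ and $z$. Fix $t$ so small that this forces $|P|\le\epsilon^k$ on $4\,\cU(V)$.

Every $u\in\cK$ can be written $u=z+v+w$ with $z\in Z$, $v\in V$, $\|v\|\le4\epsilon$ and $\|w\|\le2\epsilon^k$. Thus $|\cG(u)|\le2\epsilon^k+\epsilon^k+(4\epsilon)^k$. Let the decoder return any element of $\U$ consistent with the data. The estimate applies to half the difference between this element and the target.
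\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:cube} and Theorem \ref{thm:main}(a),(c)]
For Theorem \ref{thm:cube}, let $\cX$ be the space of null sequences with the supremum norm, and let $\cK=\{u:|u_j|\le j^{-\alpha}\text{ for all }j\}$. This compact set contains $\alpha$-hypercubes spanned by the unit vectors. It is covered by
\[
\prod_{j\le N}\lceil(N/j)^\alpha\rceil\le(2e^\alpha)^N
\]
balls of radius $\epsilon=N^{-\alpha}$ centered in $\cK$. Let $V$ be the span of the first $N^k$ unit vectors.

For Theorem \ref{thm:main}, the Birman--Solomyak theorem states that $\cK$ is covered by $2^N$ balls of radius $\epsilon=CN^{-r}$; see \cite{BS} and \cite[Section 3.3]{ET}. Let $V=V_N$.

In both cases Proposition \ref{prop:sampling} gives $s_n(\U)\lesssim\epsilon^k$ for $n\ge e^{CN}$. Choose $N=\lfloor C^{-1}\log n\rfloor$ and use \eqref{eq:compare}.
\end{proof}

\begin{remark}
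The bounds on $s_n$ also hold for operators with values in a nonzero Banach space, when each sample returns the full output. For the upper bound, apply the argument to $y^*\circ\cG$ with $\|y^*\|\le1$. For the lower bound, multiply scalar functionals by a unit vector.
\end{remark}

\subsection{Bounds for continuous widths}

Taylor expansion handles perturbations of norm $\epsilon$ with error $\epsilon^k$. The next proposition shows that, for $k\ge2$, certain perturbations of norm up to $\epsilon\sqrt N$ can be handled with the same error, at the cost of $e^{CN}$ dimensions.

Given a finite family $(a_j)_{j\in J}$ in $\cU(\cX)$, a probability vector $(\pi_j)_{j\in J}$ with positive entries, and $1<b<\infty$, define
\[
\cZ_b=\Big\{\sum_{j\in J}\pi_jt_ja_j:\ \sum_{j\in J}\pi_j|t_j|^b\le1\Big\}.
\]

\begin{proposition}\label{prop:kol}
Let $\cX$ be any Banach space, and let $k\ge2$, $N\ge1$ and $e^{-N}\le\epsilon\le1$. Suppose that
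\begin{equation}\label{eq:inclusion}
\cK\subset Z+\epsilon\sqrt N\,\cZ_b+\epsilon\,\cU(V)+\epsilon^k\,\cU(\cX)
\end{equation}
for a set $Z\subset\cX$ and a subspace $V\subset\cX$, where $|Z|,|J|,\dim V\le e^N$. Then $d_n^{\mathrm{Kol}}(\U)\le C\epsilon^k$ for $n\ge e^{CN}$, with $C=C(k,b)$.
\end{proposition}

The proof rests on two lemmas. The first expresses $\cG(x+v)$ through averages of $\cG$ over a lattice that does not depend on $v$. The second compresses a family of such averages into a subspace of controlled dimension.

\paragraph{Extrapolation from Poisson walks.} Let $\cM=\{\pm1,\dots,\pm(k-1)\}$. Define $c_1,\dots,c_{k-1}$ by the Vandermonde system
\begin{equation}\label{eq:vandermonde}
\sum_{m=1}^{k-1}c_mm^i=\delta_{i1},\qquad 1\le i\le k-1.
\end{equation}
Set $c_m=0$ for $m<0$, $\kappa=\max_{m\in\cM}|c_m|$, and $\beta_i=(-1)^{i-1}\binom{k-1}{i}$.

\begin{lemma}\label{lem:poisson}
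Let $k\ge2$, $N\ge1$, $\epsilon>0$ and $h=\epsilon/\sqrt N$. Let $v=h\sum_j\lambda_ja_j$ with $\sum_j|\lambda_j|\le N$. For $1\le i<k$, let $P_i$ be the law of an array $\omega=(\omega_{jm})_{j\in J,\,m\in\cM}$ of independent Poisson variables with means $i\kappa|\lambda_j|+c_m\lambda_j$. Put $Y(\omega)=h\sum_{j,m}m\,\omega_{jm}a_j$. If $\|\cG\|_{C^k(\cX)}\le1$, then
\[
\Big|\cG(x+v)-\sum_{i=1}^{k-1}\beta_i\,\E_{P_i}\cG(x+Y)\Big|\le C(k)\epsilon^k\qquad\text{for all }x\in\cX.
\]
\end{lemma}

The random vector $Y$ is a Poisson version of Maurey's empirical approximation \cite{Pisier}. The weights $\beta_i$ are those of iterated bias reduction \cite{Mic,KZ}. The point of the lemma is that its error is $\epsilon^k$, although $\|Y-v\|$ may be of order $\epsilon\sqrt N$. The proof is in Appendix \ref{app:poisson}.

\paragraph{Compression.} The next lemma is a simple form of the random-subspace estimates of Kashin \cite{Kashin} and Carl and Pajor \cite{CP}. We include a proof in Appendix \ref{app:compress}.

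\begin{lemma}\label{lem:compress}
Let $(\Omega,Q)$ be a countable probability space, $S$ a finite set, and $K_u:\Omega\to[-H,H]$ for $u\in S$. For each $n$ there is a subspace $F\subset\R^S$ of dimension at most $n$ such that, for all $g:\Omega\to[-1,1]$,
\[
\inf_{y\in F}\max_{u\in S}\Big|\int K_ug\,dQ-y_u\Big|\le4H\sqrt{\frac{\log(2|S|)}{n}}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:kol}]
Constants in this proof depend only on $k$ and $b$.

\textbf{Step 1: a finite set of inputs.} The set $\epsilon\sqrt N\cZ_b+\epsilon\,\cU(V)$ lies in a ball of radius $2\sqrt N$ in a subspace of dimension at most $2e^N$. By comparison of volumes, its sum with $Z$ contains an $\epsilon^k$-net $S$ of itself with
\[
|S|\le e^N\big(1+4\sqrt Ne^{kN}\big)^{2e^N},\qquad\text{so that}\qquad \log(2|S|)\le e^{CN}.
\]
For each $u\in S$, fix a representation $u=z+v+w$ with $z\in Z$, $w\in\epsilon\,\cU(V)$ and $v=\epsilon\sqrt N\sum_j\pi_jt_ja_j$, where $\sum_j\pi_j|t_j|^b\le1$. Lemma \ref{lem:poisson} applies with $\lambda_j=N\pi_jt_j$ and $x=z+w$. For $\|\cG\|_{C^k(\cX)}\le1$ it gives
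\begin{equation}\label{eq:step1}
\cG(u)=\sum_{i=1}^{k-1}\beta_i\,\E_{P_i}\cG(z+Y+w)+O(\epsilon^k).
\end{equation}
The laws $P_i$ depend on $u$, but the map $\omega\mapsto Y(\omega)$ does not.

\textbf{Step 2: a common reference law.} Let $Q_0$ be the law under which the $\omega_{jm}$ are independent Poisson variables with means $N\pi_j$. Under $P_i$ the means are $N\pi_j\gamma_{jm}$, with $0\le\gamma_{jm}\le k\kappa|t_j|$. The density
\[
f_i=\frac{dP_i}{dQ_0}=\prod_{j,m}e^{-N\pi_j(\gamma_{jm}-1)}\gamma_{jm}^{\omega_{jm}}
\]
therefore satisfies
\[
\E_{Q_0}f_i^b=\exp\Big(N\sum_{j,m}\pi_j\big(\gamma_{jm}^b-b\gamma_{jm}+b-1\big)\Big)\le e^{CN}.
\]
Since $b>1$, there is $H_1=e^{CN}$, independent of $u$, such that
\[
P_i(f_i>H_1)\le H_1^{1-b}\,\E_{Q_0}f_i^b\le e^{-kN}\le\epsilon^k.
\]
As $|\cG|_0\le1$, we may replace $P_i$ in \eqref{eq:step1} by the measure $f_i1_{\{f_i\le H_1\}}Q_0$, which has mass at most $1$.

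\textbf{Step 3: expansion in $w$.} Let $(e_\mu)$ be an Auerbach basis of $V$, so that the basis vectors and the coordinate functionals have norm $1$. Let $\cI$ be the set of tuples $\iota=(\mu_1,\dots,\mu_l)$ of basis indices with $0\le l<k$. Then $|\cI|\le ke^{kN}$. Put
\[
w_\iota=w_{\mu_1}\cdots w_{\mu_l},\qquad
g(z,\iota,\omega)=\frac1{l!}\,\dd^l\cG(z+Y(\omega))[e_{\mu_1},\dots,e_{\mu_l}].
\]
Both are bounded by $1$ in modulus. Taylor's formula gives $\cG(z+Y+w)=\sum_\iota w_\iota\,g(z,\iota,\omega)+O(\epsilon^k)$, uniformly in $\omega$. Let $Q$ be the product of the uniform laws on $Z$ and $\cI$ with $Q_0$. For $u=z+v+w\in S$, define
\[
K_u(z',\iota,\omega)=|Z|\,|\cI|\,1_{\{z'=z\}}\,w_\iota\sum_{i=1}^{k-1}\beta_if_i(\omega)1_{\{f_i(\omega)\le H_1\}}.
\]
These kernels do not depend on $\cG$, they satisfy $|K_u|\le e^{CN}$, and
\[
\cG(u)=\int K_ug\,dQ+O(\epsilon^k),\qquad u\in S.
\]

\textbf{Step 4: compression.} Recall that $\epsilon^k\ge e^{-kN}$. For $n\ge e^{CN}$ with $C$ large, Lemma \ref{lem:compress} gives one subspace $F\subset\R^S$ of dimension at most $n$ that approximates every $\cG|_S$ uniformly to within $O(\epsilon^k)$. By \eqref{eq:inclusion}, the open balls of radius $3\epsilon^k$ centered in $S$ cover $\cK$. Let $(\varphi_u)_{u\in S}$ be a subordinate continuous partition of unity on $\cK$. Since $|\cG|_1\le1$,
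\[
\Big\|\cG-\sum_{u\in S}y_u\varphi_u\Big\|_{C(\cK)}\le3\epsilon^k+\max_{u\in S}|\cG(u)-y_u|.
\]
The subspace $\{\sum_uy_u\varphi_u:y\in F\}$ gives the claimed bound.
\end{proof}

It remains to verify \eqref{eq:inclusion} for Sobolev balls. The following lemma is proved in Appendix \ref{app:decomposition}.

\begin{lemma}\label{lem:decomposition}
In the setting of Theorem \ref{thm:main}(b), there are constants $b>1$ and $C_0\ge1$ with the following property. For all large $N$ one can choose $Z$ and $(a_j,\pi_j)_{j\in J}$, with $|Z|\le e^{C_0N}$ and $|J|\le N^{C_0}$, such that
\[
\cK\subset Z+C_0\epsilon_N\sqrt N\,\cZ_b+C_0\epsilon_N\,\cU(V_N)+\epsilon_N^k\,\cU(\cX).
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}(b)]
For large $N$, Lemma \ref{lem:decomposition} allows us to apply Proposition \ref{prop:kol} with $C_0N$ in place of $N$ and $\epsilon=C_0\epsilon_N$. Thus $d_n^{\mathrm{Kol}}(\U)\lesssim\epsilon_N^k$ for $n\ge e^{CN}$. Choose $N=\lfloor C^{-1}\log n\rfloor$ and use \eqref{eq:compare}.
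\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the hypercube condition of \cite{KLM}, the best general exponent in the uniform curse of data complexity is $\alpha k$. On a ball of $W^{s,q}$ with $q>1$, accuracy $\epsilon$ requires $\exp(\Theta(\epsilon^{-d/(ks)}))$ point samples. General continuous measurements improve the exponent of $\epsilon$ exactly when $k\ge2$ and $p<2$, and Theorem \ref{thm:main} gives their order for every compact embedding.

One case remains open. For $q=1$, $p<2$ and $k\ge2$, we know the order of $d_n$, but only that $s_n$ lies between $d_n$ and a multiple of $(\log n)^{-ks/d}$. Two conventions of the model also matter. The lower bound in Theorem \ref{thm:main}(c) uses that the sample points belong to $\cK$. The sampling upper bound uses tightly clustered points, and so relies on exact data.

\appendix

\section{Proofs for the lower bounds}\label{app:lower}

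\subsection{Proof of Lemma \ref{lem:bump}}\label{app:bump}

There is $\varphi\in C^\infty(E)$, supported in $\frac13\cU(E)$, with $\varphi(0)\ge1$ and $\|\varphi\|_{C^k(E)}\le C_k$, where $C_k$ depends only on $k$. If $E$ is Euclidean, take a fixed smooth function of $\|x\|^2$; on the unit ball, all Fr\'echet derivatives of $\|x\|^2$ have norm at most $2$. If $k=1$, convolve $(2-8\|x\|)_+$ with a smooth probability density supported in $\frac1{16}\cU(E)$.

Let $Tu_0,\dots,Tu_n$ be the separated points, with $u_i\in\cK$. For $y\in\R^{n+1}$ with $|y|_\infty=1$, set
\[
\cG_y(u)=C_k^{-1}\epsilon^k\sum_{i=0}^ny_i\,\varphi\big(T(u-u_i)/\epsilon\big).
\]
The summands have disjoint supports, so $\|\cG_y\|_{C^k(\cX)}\le1$ and $\|\cG_y\|_{C(\cK)}\ge C_k^{-1}\epsilon^k$. We conclude as in \cite{DHM}. For any continuous encoder, the Borsuk--Ulam theorem gives $y$ such that $\cG_y$ and $\cG_{-y}=-\cG_y$ have the same code. The error on one of them is at least $\|\cG_y\|_{C(\cK)}$. \qed

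\subsection{Proof of Lemma \ref{lem:projection}}\label{app:projection}

For a bounded set $B\subset\R^J$, put $\rad(B)=\sup_{x\in B}|x|_2$ and $w(B)=\E\sup_{x\in B}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. Let $G$ be an $N\times J$ matrix with independent standard Gaussian entries. We use the two-sided Chevet inequality \cite[Chapter 11]{Ver}, which underlies the Dvoretzky--Milman theorem. Together with Markov's inequality, it states that for an absolute constant $C$, with probability at least $0.9$,
\begin{equation}\label{eq:chevet}
\sup_{|y|_2=1}\Big|\sup_{x\in B}\langle Gx,y\rangle-w(B)\Big|\le C\sqrt N\rad(B).
\end{equation}

Let $L$ be the last level with $M_L\le N^{p'/2}$. Put $\Lambda=\{L\}$ if $r<1/p'$, and $\Lambda=\{\ell\le L:M_\ell\ge N\}$ if $r=1/p'$. In the second case $|\Lambda|\asymp\log N$, because $p'>2$. In both cases $\xi:=M_\ell^{1/p'-r}$ is the same for all $\ell\in\Lambda$, and
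\begin{equation}\label{eq:xi}
\xi\sqrt{|\Lambda|}\asymp\epsilon_N\sqrt N.
\end{equation}
Let $J=\{(\ell,j):\ell\in\Lambda,\ j\in I_\ell^\circ\}$, and define $\Phi:\cX\to\R^J$ by $\Phi u=(M_\ell^{-1/p}u_{\ell j})_{(\ell,j)\in J}$.

\textbf{Step 1: the image of the unit ball.} Let $B_1=\Phi(\cU(\cX))$. By (W3), every $x\in B_1$ satisfies $\sum_\ell|x_\ell|_p^2\lesssim1$. Hence $\rad(B_1)\lesssim1$, and
\[
w(B_1)\lesssim\Big(\sum_{\ell\in\Lambda}\E|g_\ell|_{p'}^2\Big)^{1/2}\lesssim\Big(\sum_{\ell\le L}M_\ell^{2/p'}\Big)^{1/2}\lesssim\sqrt N.
\]

\textbf{Step 2: the image of the inputs.} Let $\cK_1$ consist of those $u=\sum_Jy_{\ell j}\psi_{\ell j}$ in $\cK$ for which $|y_{\ell j}|\le M_\ell^{-r}$. The set $B_2=\Phi(\cK_1)$ is compact and convex, and
\begin{equation}\label{eq:rad}
\rad(B_2)^2\lesssim\sum_{\ell\in\Lambda}M_\ell^{1-2/p-2r}=\xi^2\sum_{\ell\in\Lambda}M_\ell^{-1}=o\big(\xi^2|\Lambda|/N\big).
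\end{equation}
We claim that
\begin{equation}\label{eq:width}
w(B_2)\gtrsim\xi\sqrt{|\Lambda|}.
\end{equation}

To prove this, we align the signs of the coefficients with $g$, and stop adding wavelets wherever a derivative has become large. Fix points $x_{\ell j}\in\operatorname{supp}\psi_{\ell j}$ and a constant $H$. For $\ell\in\Lambda$ in increasing order, define
\[
S_\ell=\sum_{i\in\Lambda,\ i<\ell}U_i,\qquad
U_\ell=|\Lambda|^{-1/2}M_\ell^{-r}\sum_{j\in I_\ell^\circ}\eta_{\ell j}\operatorname{sign}(g_{\ell j})\psi_{\ell j},
\]
where $\eta_{\ell j}=1$ if $\max_{|\nu|\le s}|\partial^\nu S_\ell(x_{\ell j})|\le H$, and $\eta_{\ell j}=0$ otherwise. Let $u=\sum_{\ell\in\Lambda}U_\ell$. Since $M_\ell^{-r}=2^{-\ell s}$, (W1) gives, for $|\nu|\le s$,
\[
\|\partial^\nu U_\ell\|_\infty\lesssim|\Lambda|^{-1/2},\qquad\|\nabla\partial^\nu S_\ell\|_\infty\lesssim2^\ell,
\]
with constants independent of $H$.

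For fixed $x$, the variables $\partial^\nu U_\ell(x)$ are martingale differences, so $\E|\partial^\nu S_\ell(x)|^2\lesssim1$. By Chebyshev's inequality we can fix $H$ so that $\mathbb P(\eta_{\ell j}=1)\ge1/2$ for all $(\ell,j)\in J$.

Given $x$, consider the last level $\ell$ having an index $j$ with $\eta_{\ell j}=1$ and $x\in\operatorname{supp}\psi_{\ell j}$. If there is none, $u$ vanishes near $x$. Otherwise $|x-x_{\ell j}|\lesssim2^{-\ell}$, and
\[
|\partial^\nu u(x)|=|\partial^\nu S_\ell(x)+\partial^\nu U_\ell(x)|\le H+C.
\]
Thus $cu\in\cK_1$ for every realization of $g$, with a fixed $c>0$. As $\eta_{\ell j}$ is independent of $g_{\ell j}$,
\[
\E\langle g,\Phi u\rangle=|\Lambda|^{-1/2}\sum_{(\ell,j)\in J}M_\ell^{-r-1/p}\,\mathbb P(\eta_{\ell j}=1)\,\E|g_{\ell j}|\gtrsim\xi\sqrt{|\Lambda|}.
\]
This proves \eqref{eq:width}.

\textbf{Step 3: projection.} Choose $G$ satisfying \eqref{eq:chevet} for both $B_1$ and $B_2$. By Step 1, $\|G\Phi\|_{\cX\to\ell_2^N}\le C_1\sqrt N$. By \eqref{eq:rad} and \eqref{eq:width}, for large $N$ the support function of $GB_2$ is at least $c\,\xi\sqrt{|\Lambda|}$ on the unit sphere. Being compact and convex, $GB_2$ contains the centered ball of that radius. By \eqref{eq:xi}, the map $T=G\Phi/(C_1\sqrt N)$ has the required properties. \qed

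\section{Proofs for the upper bounds}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:poisson}}\label{app:poisson}

Constants depend only on $k$. Write $\tau_y\cF=\cF(\cdot+y)$, and define two commuting bounded operators on $C^k(\cX)$:
\[
\cA=\kappa\sum_{j\in J}\sum_{m\in\cM}|\lambda_j|\,(\tau_{mha_j}-I),\qquad
\cB=\sum_{j\in J}\sum_{m\in\cM}c_m\lambda_j\,(\tau_{mha_j}-I).
\]
For $0\le\theta\le t$ we have $e^{t\cA+\theta\cB}\cF=\E\,\cF(\cdot+Y)$, where the $\omega_{jm}$ are independent Poisson variables with means $t\kappa|\lambda_j|+\theta c_m\lambda_j\ge0$. These operators are averages of translations, so they do not increase any of the seminorms $|\cdot|_i$.

\textbf{Step 1: replacing the shift by jumps.} Taylor's formula and \eqref{eq:vandermonde} give
\[
\sup_{x\in\cX}\big|\cB\cG(x)-\dd\cG(x)[v]\big|\le C\sum_j|\lambda_j|h^k\le CNh^k\le C\epsilon^k,
\]
where the last step uses $k\ge2$. For $i\ge1$, let $\phi(\theta)=(e^{i\cA+\theta\cB}\cG)(x+(1-\theta)v)$ on $[0,1]$. Then
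\[
\phi'(\theta)=\Big(e^{i\cA+\theta\cB}\big(\cB\cG-\dd\cG(\cdot)[v]\big)\Big)(x+(1-\theta)v).
\]
Integrating in $\theta$, we obtain
\begin{equation}\label{eq:shift}
\big|\E_{P_i}\cG(x+Y)-(e^{i\cA}\cG)(x+v)\big|\le C\epsilon^k.
\end{equation}

\textbf{Step 2: removing the smoothing.} Let $\cR=I-e^{\cA}=-\int_0^1e^{t\cA}\cA\,dt$, and let $\cF\in C^k(\cX)$ and $2\le i\le k$. Pairing $m$ with $-m$ writes $\cA$ as a sum of central second differences. Hence $|\cA\cF|_{i-2}\le CNh^2|\cF|_i$, and so
\begin{equation}\label{eq:two}
|\cR\cF|_{i-2}\le C\epsilon^2|\cF|_i,\qquad|\cR\cF|_i\le2|\cF|_i.
\end{equation}
Taylor's formula for $\dd^{i-2}\cF$, with an increment of length $\epsilon$, gives Landau's inequality
\[
|\cF|_{i-1}\le\frac2\epsilon|\cF|_{i-2}+\frac\epsilon2|\cF|_i.
\]
Applied to $\cR\cF$ and combined with \eqref{eq:two}, it yields $|\cR\cF|_{i-1}\le C\epsilon|\cF|_i$. We use this for $i=k,k-1,\dots,3$ to get $|\cR^{k-2}\cG|_2\le C\epsilon^{k-2}$. The first inequality of \eqref{eq:two}, with $i=2$, then gives
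\[
|\cR^{k-1}\cG|_0\le C\epsilon^k.
\]
Since $\cR^{k-1}=I-\sum_{i=1}^{k-1}\beta_ie^{i\cA}$, the lemma follows by evaluating at $x+v$ and using \eqref{eq:shift}. \qed

\subsection{Proof of Lemma \ref{lem:compress}}\label{app:compress}

For $a\in\R^S$, write $K_a=\sum_ua_uK_u$. Let $\omega_1,\dots,\omega_n$ be independent with law $Q$, and let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, followed by the subgaussian maximal inequality, give
\[
\E\sup_{|a|_1\le1}\Big(\int|K_a|\,dQ-\frac1n\sum_i|K_a(\omega_i)|\Big)
\le2\,\E\max_{u\in S}\Big|\frac1n\sum_i\sigma_iK_u(\omega_i)\Big|
\le2H\sqrt{\frac{2\log(2|S|)}n}.
\]
Fix $\omega_1,\dots,\omega_n$ for which the supremum is at most the right-hand side. Let $F$ be the span of the $n$ vectors $(K_u(\omega_i))_{u\in S}$. By duality, the distance in the lemma is the supremum of $\int K_ag\,dQ$ over $a\perp F$ with $|a|_1\le1$. For such $a$, every $K_a(\omega_i)$ vanishes. Therefore $\int K_ag\,dQ\le\int|K_a|\,dQ$ obeys the stated bound. \qed

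\subsection{Proof of Lemma \ref{lem:decomposition}}\label{app:decomposition}

If $q>p$, then $\cK$ is bounded in $W^{s,p}(D)$, and (W2) holds with $p$ in place of $q$. We may therefore assume $q\le p<2$. By \eqref{eq:tail}, it suffices to decompose the part of $u\in\cK$ in levels $\ell\le L_*$.

Let $J=\{(\ell,j):\ell\le L_*,\ j\in I_\ell\}$ and $a_{\ell j}=cM_\ell^{1/p}\psi_{\ell j}$, with $c$ chosen so that $\|a_{\ell j}\|_\cX\le1$. Given positive weights $\theta_\ell$ with sum $1$, put $\pi_{\ell j}=\theta_\ell/|I_\ell|$. By the definition of $\cZ_b$, a vector $v=\sum_Jv_{\ell j}\psi_{\ell j}$ belongs to $C\rho(v)\cZ_b$, where
\[
\rho(v)^b=\sum_{\ell\le L_*}\theta_\ell^{1-b}\big(M_\ell^{1/p'}\|v_\ell\|_{(b)}\big)^b.
\]
In particular, for positive numbers $\zeta_\ell$,
\begin{equation}\label{eq:weights}
M_\ell^{1/p'}\|v_\ell\|_{(b)}\le\zeta_\ell\ \text{ and }\ \theta_\ell\propto\zeta_\ell
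\qquad\Longrightarrow\qquad\rho(v)\le\sum_\ell\zeta_\ell.
\end{equation}
The weights chosen below do not depend on $u$.

\textbf{Case I: $r>1/p'$.} Put $x_\ell=M_\ell/N$ and $h_\ell=N^{-r}x_\ell$. Round each coefficient toward zero to a multiple of $h_\ell$. This gives $u_\ell=h_\ell y_\ell+v_\ell$ with $y_\ell\in\mathbb Z^{I_\ell}$ and, by (W2),
\[
|y_\ell|_1\lesssim Nx_\ell^{-r},\qquad|v_{\ell j}|\le\min\{h_\ell,|u_{\ell j}|\}.
\]
Let $Z$ be the set of all rounded functions $\sum_Jh_\ell y_{\ell j}\psi_{\ell j}$ obtained in this way.

For any $t>0$, the number of $y\in\mathbb Z^m$ with $|y|_1\le R$ is at most
\[
e^{tR}\Big(\sum_{i\in\mathbb Z}e^{-t|i|}\Big)^m=e^{tR}\Big(1+\frac2{e^t-1}\Big)^m.
\]
At level $\ell$, take $t=x_\ell^{r+1}$ if $x_\ell\le1$, and $t=x_\ell^{r/2}$ otherwise. Since the $x_\ell$ form a geometric progression,
\[
\log|Z|\lesssim N\sum_{x_\ell\le1}x_\ell\big(1+\log(1+2x_\ell^{-r-1})\big)
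+N\sum_{x_\ell>1}\big(x_\ell^{-r/2}+x_\ell\exp(-x_\ell^{r/2})\big)\lesssim N.
\]
The remainder satisfies both $\|v_\ell\|_{(b)}\le h_\ell$ and $\|v_\ell\|_{(b)}\le h_\ell^{1-1/b}\|u_\ell\|_{(1)}^{1/b}$. Hence
\[
M_\ell^{1/p'}\|v_\ell\|_{(b)}\lesssim N^{1/p'-r}\,x_\ell^{1/p'}\min\big\{x_\ell,\ x_\ell^{1-(1+r)/b}\big\}.
\]
Because $r>1/p'$, we can choose $b>1$ with $(1+r)/b>1+1/p'$. The right-hand sides then sum to $O(N^{1/p'-r})=O(\epsilon_N\sqrt N)$, and \eqref{eq:weights} completes this case.

\textbf{Case II: $r\le1/p'$.} Here $1/q<r+1/p\le1$, so $q>1$. We take $Z=\{0\}$. Put $\delta=q(r+1/p)-1>0$, and fix $1<b<\min\{q,1+\delta\}$. Let $L$ be the last level with $M_L\le N^{p'/2}$. Since $L_*$ may be increased by $O(\log N)$, we can assume $L_*>L$.

For $\ell\le L$, set $v_\ell=u_\ell$ and $w_\ell=0$. For $L<\ell\le L_*$, put $x_\ell=M_\ell/M_L$ and $h_\ell=M_L^{-r}x_\ell^{1/p}$. Split $u_\ell=v_\ell+w_\ell$, where $v_\ell$ keeps the entries of modulus greater than $h_\ell$. Since $b\le q\le p$, (W2) gives, for $\ell>L$,
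\begin{align*}
\|w_\ell\|_{(p)}&\le h_\ell^{1-q/p}\|u_\ell\|_{(q)}^{q/p}\lesssim M_L^{-r}x_\ell^{-\delta/p},\\
M_\ell^{1/p'}\|v_\ell\|_{(b)}&\le M_\ell^{1/p'}h_\ell^{1-q/b}\|u_\ell\|_{(q)}^{q/b}\le CM_L^{1/p'-r}x_\ell^{1-(1+\delta)/b}=:\zeta_\ell.
\end{align*}
Both powers of $x_\ell$ are negative. By (W1), the function $w=\sum_Jw_{\ell j}\psi_{\ell j}\in V_N$ has norm $\lesssim M_L^{-r}\lesssim\epsilon_N$. Moreover, $\sum_{\ell>L}\zeta_\ell\lesssim M_L^{1/p'-r}$. It remains to bound $\rho(v)$.

If $r<1/p'$, take $\zeta_\ell=CM_\ell^{1/p'-r}$ for $\ell\le L$. Then \eqref{eq:weights} gives
\[
\rho(v)\lesssim M_L^{1/p'-r}\asymp\epsilon_N\sqrt N.
\]

If $r=1/p'$, take $\theta_\ell=1/(2(L+1))$ for $\ell\le L$. Distribute the other half of the mass over $\ell>L$ in proportion to $\zeta_\ell$. These higher levels contribute $O(1)$ to $\rho(v)^b$. By H\"older's inequality and the square sum in (W2), the levels $\ell\le L$ contribute at most
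\[
C(L+1)^{b-1}\sum_{\ell\le L}\big(M_\ell^r\|u_\ell\|_{(q)}\big)^b\lesssim(L+1)^{b/2}.
\]
Hence $\rho(v)\lesssim\sqrt{\log N}=\epsilon_N\sqrt N$. \qed

\end{document}
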